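# THE TIME HORIZON OF THE MARKOV CLUSTER PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Cluster (*MCL*) process alternates squaring of a stochastic matrix with the inflation operator $\Gamma_r$, $r>1$. The question is raised which property of the input graph is selected by $r$. For undirected weighted graphs and weak inflation the answer is a time scale of the random walk, the *horizon* $T=2^{r/(r-1)}$. Let the graph have $n\ge2$ nodes, and let $N(x)$ count the eigenvalues of its random walk with $1-|\lambda|<x$. A limit of the process has at least $N(1/(32n^3T))$ clusters. If $T\ge(2n)^4$ it has at most $N(8n^2/T)$ clusters, and if moreover the two counts agree, the process does converge. Both powers of $n$ in the counts are optimal. Consequently, on every undirected graph the process converges for all values of $r/(r-1)$ outside at most $n$ intervals of length $O(\log n)$. The main tool is an inequality stating that $\Gamma_r$ raises every eigenvalue of the normalized Laplacian to the power $r$, up to a factor $n^{O(r-1)}$. When both processes converge, raising the inflation cannot lower the number of clusters if it divides the horizon by $256n^5$ or more. Some power of $n$ is needed here, and if $n$ is unrestricted, the numbers of clusters at finitely many inflation values can be prescribed at will.

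**Key words.** Markov cluster process, inflation, Hadamard power, Laplacian eigenvalues, metastability

**AMS subject classifications.** 15A42, 15B51, 05C50, 60J10

## 1. Introduction.

The *MCL* process of van Dongen [4, 5] clusters a graph by repeatedly applying two operators to its random walk matrix. Expansion, here always with exponent two, squares the matrix. Inflation raises all entries to a power $r>1$ and renormalizes the columns. The method has been in wide use since its application to protein families [6], and $r$ is the parameter by which users make the clustering coarser or finer.

The theory in [5] explains the role of inflation qualitatively, through the spectrum of the limiting operator $\Gamma_\infty$. It is observed there that the standard inequalities for Hadamard products cannot show that eigenvalues move towards 1. The convergence results of [4, 5] are local.

This article asks what a given value of $r$ measures in the input graph. It is shown that weak inflation separates those parts of an undirected graph between which the random walk has not mixed after about

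$$T=2^{r/(r-1)}$$

steps. More precisely, let the graph have $n$ nodes, let $T\ge(2n)^4$, and let $N(x)$ be the number of eigenvalues of the walk with $1-|\lambda|<x$. Then a limit of the process satisfies

$$N\Big(\frac1{32n^3T}\Big)\ \le\ \text{number of clusters}\ \le\ N\Big(\frac{8n^2}{T}\Big),\tag{1.1}$$

and the limit exists whenever the two sides agree. No bounds on the edge weights and no genericity are assumed. The condition on $T$ means $r-1=O(1/\log n)$, which is below the values customary in practice. The left inequality holds for every $r>1$. The convergence conjecture of [5], which concerns $r=2$, is not addressed.

Section 2 fixes notation and contains two convergence lemmas. Section 3 shows in two examples how the horizon arises. Section 4 bounds the effect of inflation on each eigenvalue from both sides. In section 5 the bounds (1.1) and the convergence statement are proved, and the clusters are identified with sets of small conductance. Section 6 shows that the powers of $n$ in (1.1) are optimal, and determines to what extent the number of clusters grows with $r$. Open questions and related work are collected in the last section.

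## 2. Preliminaries.

Matrices have dimension $n\ge2$, stochastic means column stochastic, and $r>1$. The entrywise power of $M$ is written $M^{\circ r}$, and

$$(\Gamma_rM)_{ij}=M_{ij}^r\Big/\sum_lM_{lj}^r .$$

The *process* with input $M$ and inflation $r$ is the sequence $M_1=M$, $M_{2t}=M_{2t-1}^2$, $M_{2t+1}=\Gamma_rM_{2t}$. An expansion followed by an inflation is a *round*. Put $\kappa=n^{r-1}$. The $r$th powers of the entries of a stochastic vector sum to at least $1/\kappa$, so entrywise

$$\Gamma_rM\le\kappa M^{\circ r}\le\kappa M.\tag{2.1}$$

DEFINITION 2.1. *Let $W$ be symmetric and nonnegative with positive column sums $d_j$, and let $D=\mathrm{Diag}(d)$. The* walk matrix *of $W$ is $WD^{-1}$.*

Walk matrices are exactly the stochastic *diagonally symmetric* matrices of [5]. Their spectrum is real. They are called *dpsd* if it is nonnegative and *dpd* if it is positive. If $M$ is the walk matrix of $W$, then $M^2$ and $\Gamma_rM$ are the walk matrices of $WD^{-1}W$ and $W^{\circ r}$.

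DEFINITION 2.2. *For a walk matrix $M$, let $\gamma_1\le\dots\le\gamma_n$ be the numbers $1-\lambda$, and let $g_1\le\dots\le g_n$ be the numbers $1-|\lambda|$, where $\lambda$ runs through the spectrum. Put $g_{n+1}=1$ and $N(x)=\#\{k\le n: g_k<x\}$.*

The $\gamma_k$ are the eigenvalues of the form $\sum_{i<j}W_{ij}(f_i-f_j)^2$ relative to $\sum_id_if_i^2$. Expansion replaces $g_k$ by $2g_k-g_k^2$.

DEFINITION 2.3. *The* horizon *of the inflation value $r$ is $T=T(r)=2^{r/(r-1)}$. Equivalently, $T^{r-1}=2^r$.*

A *closed class* of a stochastic matrix is a minimal nonempty set of nodes whose columns are supported in that set. The number of closed classes is the multiplicity of the eigenvalue 1. Nodes in no closed class are *transient*. In an idempotent stochastic matrix, each column is a convex combination of the stationary vectors of the closed classes. These classes are the attractor systems of [5], and the *cluster* of a class consists of the nodes whose columns give it positive mass. A matrix fixed by both operators is *MCL-invariant*.

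The first lemma is an instance of a standard argument for perturbed gradient-like systems; cf. [1].

LEMMA 2.4. *If stochastic vectors $p_t$ satisfy $p_{t+1}-\Gamma_rp_t\to0$, then they converge to a fixed point of $\Gamma_r$.*

*Proof.* Let $V(p)=\max_ip_i$. Then $V(\Gamma_rp)\ge V(p)$, with equality exactly when $p$ is uniform on its support. These finitely many vectors are the fixed points.

Suppose that $\liminf V(p_t)<c<\limsup V(p_t)$, where $1/c$ is not an integer. Then $V(p_t)\ge c>V(p_{t+1})$ infinitely often. A limit point $p$ along these times satisfies $V(p)\ge c\ge V(\Gamma_rp)$. Thus $p$ is fixed and $V(p)=c$, which is impossible.

Hence $V(p_t)$ converges, and every limit point is fixed. It follows that $p_{t+1}-p_t\to0$. As there are only finitely many limit points, there is just one. □

The next lemma makes precise a stability property described in [5, section 2].

LEMMA 2.5. *Let $C_1,\dots,C_k$ partition the nodes. Let $L$ be stochastic, and suppose that for each $a$ the columns indexed by $C_a$ are equal and supported in $C_a$. For every stochastic input sufficiently close to $L$, the process converges to an MCL-invariant matrix with clusters $C_1,\dots,C_k$.*

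*Proof.* For stochastic $M$, let $\alpha$ be the largest mass that a column has outside its own part. Let $\beta$ be the largest $\ell^1$ distance between two columns of one part. The difference $v$ of two such columns has sum zero, and has $\ell^1$ norm at most $2\alpha$ outside the part. Subtracting one column of the part from all columns of $M$ therefore gives $\|Mv\|_1\le\beta^2+4\alpha$. With $\Lambda$ a Lipschitz constant of $\Gamma_r$ on the simplex, a round yields

$$\alpha'\le\kappa(2\alpha)^r,\qquad\beta'\le\Lambda(\beta^2+4\alpha).$$

If $\alpha$ and $\beta$ are small initially, both tend to zero. The columns of $M^2-M$ have norm at most $\beta+2\alpha$, so Lemma 2.4 applies to the columns of the odd iterands. The limit has $\alpha=\beta=0$. □

## 3. Examples.

**Example I.** Take two nodes with loops of weight 1, joined by an edge of weight $\omega<1$. A round replaces $\omega$ by $(2\omega/(1+\omega^2))^r$. For small $\omega$ this is approximately the map $T\omega\mapsto(T\omega)^r$. Doubling by expansion and suppression by inflation thus balance near $\omega=1/T$.

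**Example II.** Divide the nodes into blocks $I,J,\dots$, and choose positive numbers $b_I$ and $a_{IJ}=a_{JI}$. Let $M(a,b)$ be the walk matrix for the weights $b_I$ on $I\times I$ and $a_{IJ}/T$ on $I\times J$, $I\neq J$. Let $\nu_1(a,b)\le\nu_2(a,b)\le\cdots$ be the eigenvalues of

$$\sum_{I<J}|I||J|\,a_{IJ}(f_I-f_J)^2\quad\text{relative to}\quad\sum_I|I|^2b_If_I^2 .$$

The block-constant functions give eigenvalues $1-(\nu_k+O(1/T))/T$ of $M(a,b)$, and its other eigenvalues are zero. Hence, for $r$ near 1, the matrix is *dpsd*, and

$$Tg_k(M(a,b))\to\nu_k(a,b)\qquad(r\downarrow1)\tag{3.1}$$

for $k$ up to the number of blocks, locally uniformly in $(a,b)$.

LEMMA 3.1. *Fix $a$, $b$, and $R>1$, and let $t$ be the least integer with $r^t\ge R$. After $t$ rounds $M(a,b)$ has become $M(\tilde a,\tilde b)$, where $(\tilde a,\tilde b)\to(a^{\circ R},b^{\circ R})$ as $r\downarrow1$.*

*Proof.* The matrix $WD^{-1}W$ is block-constant. Its entries are $b_I$ and $2a_{IJ}/T$ up to factors $1+O(1/T)$, uniformly on compact sets of positive parameters. Since $(2/T)^r=1/T$, a round multiplies the logarithms of the parameters by $r$, with error $O(1/T)$. By induction the parameters stay in a fixed compact set for $t$ rounds, and the accumulated error is $O(R/((r-1)T))$. This tends to zero, while $r^t\to R$. □

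For a general input many time scales are present at once, and individual entries cannot be followed in this way. The eigenvalues can.

## 4. The inflation operator and the spectrum.

THEOREM 4.1. *Let $M$ be a walk matrix with $m$ nonzero entries. For every $k$ and every $r>1$,*

$$(2m)^{1-r}\,\gamma_k(M)^r\ \le\ \gamma_k(\Gamma_rM)\ \le\ (8mn)^{r-1}\,\gamma_k(M)^r .$$

*Proof.* Let $M$ be the walk matrix of $W$. For $s>0$ the matrix $I-\Gamma_sM$ is similar to a symmetric matrix depending analytically on $s$. By Rellich's theorem [10, Chapter II, section 6], its eigenvalues and eigenvectors can be arranged in analytic branches. The multiplicity of 0 is the number of connected components, which does not depend on $s$. So each branch $\gamma(s)$ is identically zero or everywhere positive. For a positive branch it will be shown that

$$-\log(2m)\le\Theta\le\log(8mn),\qquad\text{where }\ \Theta=s\gamma'/\gamma-\log\gamma .\tag{4.1}$$

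The derivative of $s^{-1}\log\gamma$ is $\Theta/s^2$. Integration from 1 to $r$ then gives the stated inequalities for each branch, and they persist when the eigenvalues are sorted.

*An identity for $\Theta$.* Fix $s$, put $V=W^{\circ s}$, and let $d_i$ be the column sums of $V$. Let $f$ be the eigenvector of the branch, so that

$$\sum_jV_{ij}(f_i-f_j)=\gamma d_if_i,\qquad\sum_id_if_i^2=1.\tag{4.2}$$

Define probability distributions on unordered pairs $e=\{i,j\}$ and on ordered pairs by

$$p_e=V_{ij}(f_i-f_j)^2/\gamma,\qquad q_{ij}=V_{ij}f_i^2 .$$

Pairs of probability zero are omitted, and $0\log0=0$. The entropies satisfy $0\le H(p)\le\log(m/2)$ and $0\le H(q)\le\log m$.

The Rayleigh quotient is stationary at $f$, and $s\,\partial_sV_{ij}=V_{ij}\log V_{ij}$. Therefore

$$s\gamma'/\gamma=\sum_ep_e\log V_e-\sum_{i,j}q_{ij}\log V_{ij}.$$

Expressing $V$ through $p$ in the first sum and through $q$ in the second gives

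$$\Theta=H(q)-H(p)+\sum_id_if_i^2\log f_i^2-\sum_ep_e\log(f_i-f_j)^2 .$$

Multiply the first equation of (4.2) by $f_i\log f_i^2$ and sum over $i$. The result is

$$\sum_id_if_i^2\log f_i^2=\sum_ep_e\,\frac{f_i\log f_i^2-f_j\log f_j^2}{f_i-f_j}.$$

Assign to each pair $e$ an *owner* $i\in e$ with $|f_i|\ge|f_j|$, and put $u_e=f_j/f_i\in[-1,1)$. The last two displays combine to

$$\Theta=H(q)-H(p)+2\sum_ep_e\chi(u_e),\qquad\chi(u)=-\log(1-u)-\frac{u\log|u|}{1-u}.\tag{4.3}$$

*The lower bound.* For $u\ge0$ one has $\chi(u)\ge0$. For $u<0$, the number $-\chi(u)$ is the entropy of a coin with bias $1/(1-u)$. Thus $\chi\ge-\log2$, and $\Theta\ge-\log(m/2)-2\log2=-\log(2m)$.

*The upper bound.* Put $\delta_e=1-u_e$. As $-u\log|u|\le1-u$ on $[-1,1)$, one has $\chi(u_e)\le1+\log(1/\delta_e)$. The essential estimate is

$$\sum_{e\text{ owned by }i}p_e/\delta_e\le1\qquad\text{for each node }i.\tag{4.4}$$

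To prove it, assume $f_i>0$, changing the sign of $f$ if necessary. Summing (4.2) over $S=\{l:f_l\ge f_i\}$ gives

$$\sum_{l\in S,\ j\notin S}V_{lj}(f_l-f_j)=\gamma\sum_{l\in S}d_lf_l\le\gamma/f_i .$$

All terms on the left are nonnegative, and every pair owned by $i$ occurs among them. Since $p_e/\delta_e=V_{ij}(f_i-f_j)f_i/\gamma$, this proves (4.4).

Let $K=\sum_ep_e\log(1/\delta_e)$. By (4.4), $p_e\le\delta_e$, so $K\le H(p)$. By (4.4) and Jensen's inequality, also $K\le\log\sum_ep_e/\delta_e\le\log n$. Now (4.3) yields

$$\Theta\le H(q)-H(p)+2+2K\le\log m+2+\log n\le\log(8mn).\qquad\square$$

COROLLARY 4.2. *For every walk matrix $M$ and every $k\le n$,*

$$(4n^2)^{1-r}g_k(M)^r\le g_k(\Gamma_rM)\le(32n^3)^{r-1}g_k(M)^r .$$

*Proof.* Apply the theorem to $\begin{pmatrix}0&M\\M&0\end{pmatrix}$. This walk matrix has dimension $2n$ and at most $2n^2$ nonzero entries. Its $n$ smallest numbers $\gamma_k$ are the $g_k(M)$, and its formation commutes with $\Gamma_r$. □

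A second estimate is needed for eigenvalues near zero. Let $\Phi(B)=\operatorname{tr}B^2-1$.

LEMMA 4.3. *If $B$ is an irreducible walk matrix of dimension at most $n$, then $\Phi(\Gamma_rB)\le(r\kappa)^2\Phi(B)$.*

*Proof.* The matrix $B$ is similar to the symmetric matrix $S$ with entries $(B_{ij}B_{ji})^{1/2}$. Let $v$ be the unit Perron vector of $S$. Then $\Phi(B)=\|S-vv^T\|_F^2$, and by the Eckart–Young theorem [9] this is the squared distance from $S$ to the matrices of rank one.

The symmetric matrix belonging to $\Gamma_rB$ is $\Delta S^{\circ r}\Delta$, where $\Delta$ is diagonal with entries $(\sum_iB_{ij}^r)^{-1/2}\le\kappa^{1/2}$. The entries of $S$ and $vv^T$ lie in $[0,1]$, where $x^r$ has Lipschitz constant $r$. Hence $\Delta S^{\circ r}\Delta$ lies within $r\kappa\|S-vv^T\|_F$ of the rank-one matrix $\Delta(vv^T)^{\circ r}\Delta$. □

## 5. Number of clusters and convergence.

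Throughout this section the input $M$ is a walk matrix, and $N$ refers to $M$. The factors in Corollary 4.2 have exponent $r-1$, as does the factor $2^r=T^{r-1}$ contributed by expansion. For this reason the estimates can be iterated indefinitely.

LEMMA 5.1. *Let $1\le k\le n$.*

(i) *If $g_k(M)<1/(32n^3T)$, then $g_k(M_t)\to0$.*

(ii) *If $T\ge(2n)^4$ and $g_k(M)\ge8n^2/T$, then $g_k(M_t)\ge1/3$ for all large $t$.*

*Proof.* Since $g\le2g-g^2\le2g$, it suffices to consider odd iterands. Let $g$ and $g'$ be the values of $g_k$ before and after a round. Corollary 4.2 gives $32n^3Tg'\le(32n^3Tg)^r$, which proves (i).

For (ii), put $h=\log_2T=r/(r-1)$. The corollary gives

$$g'\ge F(g):=(4n^2)^{1-r}(2g-g^2)^r=g\,G(g)^{r-1},\qquad G(g)=\frac{Tg}{4n^2}\Big(1-\frac g2\Big)^h .$$

By assumption $h\ge8$ and $4n^2\le2^{h/2}$. Thus $\theta=8n^2/T$ satisfies $\theta\le2^{1-h/2}\le1/8$, and

$$G(\theta)>2(1-h\theta/2)\ge2(1-h2^{-h/2})\ge1,\qquad G(1/3)\ge\tfrac13(25/18)^{h/2}>1 .$$

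As $\log G$ is concave, $G$ is bounded below on $[\theta,1/3]$ by a constant greater than 1. Since $F$ is increasing on $[0,1]$, the sequence reaches $[1/3,1]$ and stays there. □

LEMMA 5.2. *Suppose that $T\ge(2n)^4$, that $g_k(M_t)\to0$, and that $g_{k+1}(M)\ge8n^2/T$. Then the process converges to an MCL-invariant matrix with exactly $k$ clusters.*

*Proof.* The condition on $T$ gives $r\le8/7$ and $\kappa\le(T^{1/4}/2)^{r-1}\le2^{1/4}$. With $\rho=2/3$ it follows that

$$r\kappa\rho<1.\tag{5.1}$$

Let $\Omega$ be the set of limit points of the even iterands, and let $\Psi(A)=(\Gamma_rA)^2$. Continuity and compactness give $\Psi(\Omega)=\Omega$.

By the hypotheses and Lemma 5.1(ii), each $A\in\Omega$ has the eigenvalue 1 with multiplicity $k$, and its other eigenvalues lie in $[0,\rho^2]$. So $A$ has $k$ closed classes, all aperiodic. The matrices $\Gamma_rA$ and $\Psi(A)$ therefore have the same closed classes as $A$. Being a limit point of the odd iterands, $\Gamma_rA$ has $n-k$ eigenvalues of modulus at most $\rho$.

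Fix $A_0\in\Omega$ and choose $A_1,A_2,\ldots\in\Omega$ with $\Psi(A_{j+1})=A_j$. All these matrices have the same closed classes.

Let $E$ be one of them, and let $B_j$ be the block of $A_j$ on $E$. This block is a walk matrix. Indeed, normalize the vectors $d$ of the approximating iterands to have sum one on $E$, and pass to a limit. The limit vector satisfies detailed balance for $B_j$, and it is positive because $B_j$ is irreducible. Now $B_j=(\Gamma_rB_{j+1})^2$, so Lemma 4.3 gives

$$\Phi(B_j)\le\rho^2\Phi(\Gamma_rB_{j+1})\le(r\kappa\rho)^2\Phi(B_{j+1}).$$

Since $\Phi\le n$, (5.1) forces $\Phi(B_0)=0$. Thus $B_0$ has rank one.

Next let $Q_j$ be the block of $A_j$ on the transient nodes. No walk returns to these nodes from a closed class, so (2.1) gives $Q_j\le\kappa^2Q_{j+1}^2$. Hence

$$0\le\kappa^2Q_0\le(\kappa^2Q_j)^{2^j}.$$

The matrices $\kappa^2Q_j$ are bounded and have spectral radius at most $(\kappa\rho)^2<1$. By Schur triangularization their powers tend to zero uniformly in $j$. Thus $Q_0=0$.

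Both conclusions hold for every member of $\Omega$. After a permutation, therefore,

$$\Gamma_rA_1=\begin{pmatrix}P&R\\0&0\end{pmatrix},\qquad A_0=\begin{pmatrix}P&PR\\0&0\end{pmatrix},$$

with $P$ a direct sum of rank-one stochastic blocks. Every column of $A_0$ is a convex combination of the stationary vectors of its closed classes. Inflation preserves this property, so $A_0$ and $\Gamma_rA_0$ are both idempotent.

Thus $\Psi=\Gamma_r$ on $\Omega$, and compactness gives $M_{2t+2}-\Gamma_rM_{2t}\to0$. By Lemma 2.4 the even iterands converge to a matrix fixed by $\Gamma_r$. This matrix is idempotent and has $k$ closed classes, and the odd iterands converge to it as well. □

THEOREM 5.3. *Let $M$ be a walk matrix, and let $c$ be the number of closed classes of any limit point of the even iterands.*

(i) *For every $r>1$, one has $c\ge N(1/(32n^3T))$.*

(ii) *If $T\ge(2n)^4$, then $c\le N(8n^2/T)$.*

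(iii) *If $T\ge(2n)^4$ and these two counts are equal, then the process converges to an MCL-invariant matrix with that number of clusters.*

*Proof.* Even iterands have nonnegative spectrum, and eigenvalues depend continuously on the matrix. So $c$ is the number of indices $k$ for which $g_k$ tends to zero along the subsequence. Lemma 5.1 gives (i) and (ii). Together with Lemma 5.2 it gives (iii). □

COROLLARY 5.4. (i) *For every walk matrix the process converges, unless $r/(r-1)$ is less than $4\log_2(2n)$ or lies in one of at most $n-1$ intervals of length $8+5\log_2n$ determined by the spectrum.*

(ii) *On a connected unweighted undirected graph with a loop at each node, the process converges to a single cluster whenever $r\le1+1/(7+5\log_2n)$.*

*Proof.* The two counts differ only if $1/(32n^3g_k)\le T<8n^2/g_k$ for some $k\le n$ with $g_k>0$. This gives (i).

In (ii) one has $\Gamma_rM=M$ and $g_2>0$, so Corollary 4.2 yields $g_2\ge1/(32n^3)$. The condition on $r$ says that $T\ge256n^5$, and so both counts equal 1. □

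The clusters themselves can be located too. Let $M$ be the walk matrix of $W$. For a node set $S$, put $\operatorname{cut}(S)=\sum_{i\notin S,\,j\in S}W_{ij}$, and define its *core* by

$$S^\circ=\{x\in S:\ d_x>nT\operatorname{cut}(S)\}.$$

If $S$ has conductance $\varphi=\operatorname{cut}(S)/\sum_{x\in S}d_x$, then the nodes outside its core carry at most a fraction $n^2T\varphi$ of its total degree.

THEOREM 5.5. *Let $T\ge(2n)^4$, let $S_1,\dots,S_k$ be disjoint sets with nonempty cores, and let $g_{k+1}(M)\ge8n^2/T$. Then the process converges and has exactly $k$ clusters. They can be numbered so that the $a$th attractor system lies in $S_a$, and each node of $S_a^\circ$ belongs to the $a$th cluster and to no other.*

*Proof.* For $x\in S_a^\circ$, follow the ratio $y=\operatorname{cut}(S_a)/d_x$ along the process. Passing to $WD^{-1}W$ preserves degrees. It at most doubles the cut, because a stationary two-step walk from $S_a$ to its complement leaves $S_a$ in one of its steps. Passing to $W^{\circ r}$ gives a cut of at most $\operatorname{cut}(S_a)^r$ and a degree of at least $d_x^r/\kappa$. A round therefore yields $nTy'\le(nTy)^r$, and $y\to0$.

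The indicator of $S_a$ has Rayleigh quotient at most $y$. On the span of the $k$ indicators, the quotient is at most twice the largest of their individual quotients. So $\gamma_k(M_t)\to0$, hence $g_k(M_t)\to0$, and Lemma 5.2 applies.

Column $x$ has mass at most $y$ outside $S_a$. In the limit it is supported in $S_a$, and its support is a nonempty union of attractor systems. There are only $k$ systems, so each of the disjoint sets $S_a$ contains exactly one. □

## 6. Sharpness and monotonicity.

Neither threshold in Theorem 5.3 can be improved by more than a constant factor.

THEOREM 6.1. *There is an absolute constant $C$ with the following property. For $n$ a multiple of 6 and $r$ close enough to 1 (depending on $n$), there are positive* dpsd *walk matrices $M$ and $M'$ such that*

(i) *$g_2(M)\le C/(n^3T)$, and the process with input $M$ converges to one cluster;*

(ii) *$g_2(M')\ge n^2/(9T)$, and the process with input $M'$ converges to two clusters.*

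*Proof.* Both matrices are of the form in Example II.

(i) Let $n=3\ell$. Arrange in a row a block of size $\ell$, then $\ell$ singletons, then another block of size $\ell$. Let $b=1$. Let $a=2$ for consecutive blocks, and $a=\eta>0$ for all other pairs.

Take the test function that equals $-1$ and $1$ on the end blocks and runs linearly from $-1$ to $1$ along the singletons. For small $\eta$ it gives $\nu_2(a,b)\le5/(\ell^2(\ell-1))$, and (3.1) gives the bound on $g_2$.

On the other hand, $\nu_2(a^{\circ R},b^{\circ R})$ is at least a positive multiple of $2^R$. Fix $R$ so that it exceeds $8n^2$. For $r$ near 1, the iterand described in Lemma 3.1 then has $g_2>8n^2/T$. Theorem 5.3(iii), applied to that iterand, gives one cluster.

(ii) Let $n=2\ell+2$, let all blocks be singletons, and divide them into two equal groups. In each group let $b=1$ at one node and $b=1/\ell$ at the others. Let $a=1/2$ between the groups and $a=K$ within them.

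As $K\to\infty$, the number $\nu_2(a,b)$ tends to the Rayleigh quotient of the function equal to $\pm1$ on the two groups, which is $n^2/8$. Fix $K>1$ with $\nu_2(a,b)>n^2/9$.

As $R\to\infty$, the same function shows that $\nu_2(a^{\circ R},b^{\circ R})\to0$, whereas $\nu_3(a^{\circ R},b^{\circ R})$ is at least a positive multiple of $K^R$. Lemma 3.1, (3.1), and Theorem 5.3(iii) now give two clusters. □

It is commonly expected that more inflation gives more clusters. This holds once the horizons are far enough apart.

COROLLARY 6.2. *Let $M$ be a walk matrix, and let $T(r)\ge256n^5\,T(s)$. If the processes with inflation $r$ and $s$ both converge, then the second has at least as many clusters as the first.*

*Proof.* One has $T(r)\ge(2n)^4$ and $8n^2/T(r)\le1/(32n^3T(s))$. Apply Theorem 5.3(ii) to $r$ and Theorem 5.3(i) to $s$. □

Without a condition involving $n$, the numbers of clusters are unconstrained.

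THEOREM 6.3. (i) *Let $1<r_1<\dots<r_p$, and let $k_1,\dots,k_p$ be any positive integers. There is a positive* dpd *walk matrix for which the process with inflation $r_i$ converges to exactly $k_i$ disjoint clusters, for each $i$.*

(ii) *For every $r\le8/7$ there is a positive* dpd *walk matrix of dimension $O(T(r)^{20})$ for which the process converges to two clusters at inflation $r$, and to one cluster at inflation 2. Thus the factor $256n^5$ in Corollary 6.2 cannot be replaced by $n^{o(1)}$.*

*Proof.* A directed example is constructed first and then perturbed.

*A gadget.* Let $Z$ be a set of $\ell^2$ nodes, each of which steps uniformly into $Z$. A gadget consists of three further sets $X=\{x_i\}$, $Y=\{y_i\}$, $Y'=\{y_i'\}$, each of size $\ell$. The node $y_i$ steps to $y_i'$, and $y_i'$ steps uniformly into $Z$. The node $x_i$ steps uniformly into $X$ with probability $\sigma$, to $y_i$ with probability $\epsilon<\sigma$, and otherwise uniformly into $Z$. Different gadgets attached to $Z$ evolve independently.

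After one round the columns of $Y$ and $Y'$ are uniform on $Z$, and they remain so. Write the masses of column $x_i$ on $X,Y,Y',Z$ in the proportion $1:u:v:z$. After the first round,

$$u=\Big(\frac\epsilon\sigma\Big)^r,\qquad v=\ell^{r-1}\Big(\frac\epsilon{\sigma^2}\Big)^r,\qquad z=\ell^{1-r}\Big(\frac{1-\sigma^2-\sigma\epsilon-\epsilon}{\sigma^2}\Big)^r.\tag{6.1}$$

From the second expansion on, the column is uniform within each of the four sets. With $w=u+v+z$, every round after the first acts by

$$u'=u^r,\qquad v'=v^r,\qquad z'=\ell^{1-r}\big((1+w)^2-1-u-v\big)^r.\tag{6.2}$$

Put $\zeta(r)=(r-1)/(2r-1)$. This is increasing in $r$, and it is the repelling fixed point of the map $\xi\mapsto2r\xi-(r-1)$. Two criteria follow from (6.2).

(a) If $w<T^{-2}$ at some round, then $w\to0$. Indeed $w'\le(4w)^r$ for $w\le1$, that is, $T^2w'\le(T^2w)^r$. The columns of $X$ then tend to the uniform vector on $X$, and the gadget is said to *survive*.

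(b) If $v>1$ or $z>\ell^{\zeta(r)}$, then $z/(1+u+v)\to\infty$, because $u<1$ and $z'\ge\ell^{1-r}\max(v,z)^{2r}$. The columns of $X$ then tend to the uniform vector on $Z$.

*Parameters for* (i). Given $1<\alpha<\beta$, take $\sigma=\ell^{-a}$ and $\epsilon=\ell^{-b}$, with $a=\zeta(\alpha)$ and $b=1+2a-1/\beta>a$. As $\ell\to\infty$, (6.1) gives

$$u\to0,\qquad v=\ell^{r/\beta-1},\qquad z\sim\ell^{2ra-(r-1)}.$$

If $r>\beta$ or $r<\alpha$, criterion (b) applies for large $\ell$.

Let $\alpha<r<\beta$. Then $u$ and $v$ are $o(1)$, and $z=O(\ell^\xi)$ with $\xi<\zeta(r)$. While $\xi\ge0$, (6.2) allows $\xi$ to be replaced by $2r\xi-(r-1)$ at the next round. The exponent thus becomes negative after a number of rounds independent of $\ell$, and criterion (a) applies for large $\ell$.

For each $i$ attach $k_i-1$ gadgets with $\alpha<r_i<\beta$ and no other $r_j$ in $[\alpha,\beta]$. For large $\ell$, exactly these survive at inflation $r_i$. The limit is then of the form in Lemma 2.5, with $k_i$ parts: the surviving sets $X$, and the set of all other nodes.

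*Parameters for* (ii). Use one gadget, with $\epsilon=\ell^{-1/3}$, $\sigma=1-\epsilon$, and $\ell=\lceil(5T(r)^2)^5\rceil$. The dimension is $\ell^2+3\ell=O(T(r)^{20})$. At inflation 2, (6.1) gives $v>1$. At inflation $r\le8/7$ it gives $z=0$ and $u,v\le2\ell^{-1/5}$, so that $w<T(r)^{-2}$.

*Passage to undirected graphs.* Let $M$ be either directed matrix. By Lemma 2.5 and the continuity of finitely many rounds, all stochastic matrices near $M$ yield convergence and the same clusterings at the inflation values considered. It remains to approximate $M$ by positive *dpd* walk matrices.

Give the nodes of $X,Y,Y',Z$ the levels $0,1,2,3$. Transitions of $M$ never lower the level, and those within a level are symmetric. Whenever the level of $i$ is at least that of $j$, put $W_{ij}=W_{ji}=\Lambda^{\mathrm{level}(j)}M_{ij}+1/\Lambda$. The walk matrix $M_\Lambda$ of $W$ is positive and tends to $M$ as $\Lambda\to\infty$. The only eigenvalues of $M$ are 0 and 1. So for every small $\eta>0$, the walk matrix $(1-\eta)M_\Lambda+\eta I$ is *dpd* once $\Lambda$ is large. □

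## 7. Conclusions, further research, and related research.

On undirected graphs with $T\ge(2n)^4$, the *MCL* process counts the modes of the random walk that outlive the horizon $T$, up to a window of polynomial width (Theorem 5.3). If no mode falls in the window, the process converges. Both ends of the window are optimal up to constants (Theorem 6.1). The following questions remain.

(i) What is the least exponent of $n$ in Corollary 6.2? It lies between $1/20$ and $5$.

(ii) For which classes of graphs can the powers of $n$ be replaced by local quantities? Such a result could reach the inflation values used in practice.

(iii) Does the process converge for almost every walk matrix when $T\ge(2n)^4$, even if the window contains eigenvalues?

The closest earlier result on the *MCL* process is the description of the spectrum of $\Gamma_\infty M$ in [5, Theorem 5.5]. Hilbert's projective metric is suggested as a tool in [5] and is taken up in [12, Appendix A]. Contraction of the projective diameter leads to a limit of rank one, so it does not account for several clusters.

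Theorem 4.1 is related to the theory of Markov chains at low temperature, with $r$ in the role of inverse temperature. The exponential orders of the small eigenvalues go back to Wentzell [14]. Holley and Stroock [8] bound the spectral gap up to constant factors, and sharp asymptotics are given in [2]. The argument of section 5 needs a different kind of estimate, which is uniform in the weights and whose error factor tends to 1 as $r\downarrow1$. The lower bound in Theorem 4.1 is akin to Matoušek's extrapolation of Poincaré inequalities [13]. The order $n^{-3}$ for the gap of an unweighted graph, recovered in the proof of Corollary 5.4, is classical [11], as is the barbell shape used in Theorem 6.1(i).

The threshold between modes that persist and modes that disappear resembles Hajek's criterion for simulated annealing [7]. The running time of a random walk is used explicitly as a resolution parameter for clustering in [3]. By Theorem 5.3, weak inflation sets such a time implicitly.

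## REFERENCES

[1] M. Benaïm, *Dynamics of stochastic approximation algorithms*, in Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 1–68.

[2] A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein, *Metastability and low lying spectra in reversible Markov chains*, Comm. Math. Phys., 228 (2002), pp. 219–255.

[3] J.-C. Delvenne, S. N. Yaliraki, and M. Barahona, *Stability of graph communities across time scales*, Proc. Natl. Acad. Sci. USA, 107 (2010), pp. 12755–12760.

[4] S. van Dongen, *Graph Clustering by Flow Simulation*, Ph.D. thesis, University of Utrecht, 2000.

[5] S. van Dongen, *Graph clustering via a discrete uncoupling process*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 121–141.

[6] A. J. Enright, S. van Dongen, and C. A. Ouzounis, *An efficient algorithm for large-scale detection of protein families*, Nucleic Acids Res., 30 (2002), pp. 1575–1584.

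[7] B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res., 13 (1988), pp. 311–329.

[8] R. Holley and D. Stroock, *Simulated annealing via Sobolev inequalities*, Comm. Math. Phys., 115 (1988), pp. 553–569.

[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1990.

[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[11] H. J. Landau and A. M. Odlyzko, *Bounds for eigenvalues of certain stochastic matrices*, Linear Algebra Appl., 38 (1981), pp. 5–15.

[12] K. Mahatha, J. Dolz, and C. Desrosiers, *SPARK: Stochastic propagation via affinity-guided random walk for training-free unsupervised segmentation*, arXiv:2602.00516, 2026.

[13] J. Matoušek, *On embedding expanders into $\ell_p$ spaces*, Israel J. Math., 102 (1997), pp. 189–197.

[14] A. D. Wentzell, *On the asymptotics of eigenvalues of matrices with elements of order $\exp\{-V_{ij}/(2\varepsilon^2)\}$*, Soviet Math. Dokl., 13 (1972), pp. 65–68.
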